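\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{example}{Example}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Po}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Lip}{Lip}

\title{Exponential Power of Topology-Driven Goodness-of-Fit Tests\\ and Its Dependence on the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

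\begin{document}
\maketitle

\begin{abstract}
The TopoTest of D{\l}otko, Hellmer, Stettner and Topolnicki compares the Euler characteristic curve of $n$ points in $\R^d$ with its expectation under the null hypothesis. On the basis of a Gaussian approximation, its type II error was asserted to vanish exponentially in every dimension. We show that this depends on $d$. For $d\le4$ we prove exponential decay for every bounded null density and every alternative density with a different excess mass, with no condition on supports or regularity. For $d\ge9$ the assertion is false: the error is at least $\exp(-n^{1-1/(200d)})$, even for two uniform distributions. Finally, discarding the points that have many close neighbours gives a test whose two error probabilities are both exponentially small, in every dimension and for arbitrary densities with different excess masses.
\end{abstract}

\section{Introduction}

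In the one-sample goodness-of-fit problem we observe independent points $X_1,\dots,X_n\in\R^d$ with an unknown distribution $G$, and we have to decide whether $G$ is a prescribed distribution $F$. Once the level $\alpha$ is fixed, a test is judged by its type II error $\beta_n$. For the Kolmogorov--Smirnov test, $\beta_n$ is exponentially small in $n$ under every fixed alternative. By the Chernoff--Stein lemma no test has a faster than exponential rate when the Kullback--Leibler divergence $\mathrm{KL}(F\,\|\,G)$ is finite.

D{\l}otko, Hellmer, Stettner and Topolnicki \cite{DHST} introduced the \emph{TopoTest}, in which the Euler characteristic curve (ECC) of the sample takes the place of the empirical distribution function. Their main result \cite[Theorem 2.4]{DHST} says that $\beta_n$ decays exponentially, in any dimension, if $F$ has compact convex support and a bounded density that is a uniform limit of blocked functions. The argument assumes that for large $n$ the normalized ECC has the law of its Gaussian limit. Convergence in distribution does not control exponentially small probabilities, so the argument does not determine the rate for the actual test. That rate is the subject of this paper.

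The rest of this section contains the background, the earlier work and a summary of the results. Section~\ref{sec:method} defines the test and bounds $\beta_n$ from above. Section~\ref{sec:high} bounds it from below for $d\ge9$. Section~\ref{sec:trim} treats the modified test, and Section~\ref{sec:discussion} lists what remains open.

\subsection{Background}

\subsubsection*{Tools from Computational Topology}

We write $B_r(x)$ for a closed ball, $X^r=\bigcup_{x\in X}B_r(x)$, and $R(\sigma)$ for the radius of the smallest ball containing a finite set $\sigma$. The \v{C}ech complex of a finite set $X\subset\R^d$ at scale $r$ consists of the nonempty $\sigma\subseteq X$ with $R(\sigma)\le r$. The ECC of $X$ is
\[
\chi(X,r)=\sum_{\emptyset\ne\sigma\subseteq X}(-1)^{\dim\sigma}\,\one\{R(\sigma)\le r\},\qquad \dim\sigma=\#\sigma-1 .
\]
We use four standard facts. Barcodes are taken over $\Z/2$ and include all degrees.
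\begin{enumerate}
\item[(T1)] A finite union of compact convex sets is homotopy equivalent to the nerve of these sets. For growing families the two filtrations have the same barcode \cite{EH,BKRR}.
\item[(T2)] There is a linear functional $\chi$ on the span of the indicators of compact convex sets that equals $1$ on the indicator of each nonempty one \cite{SW}. By inclusion--exclusion, $\chi(\one_{X^r})=\chi(X,r)$.
\item[(T3)] The Delaunay triangulation of $N$ points in general position in $\R^d$ has $O(N^{\lceil d/2\rceil})$ simplices, by the Upper Bound Theorem; see \cite{EP}. By (T1) the same bound holds for $|\chi(X,r)|$.
\item[(T4)] If two tame continuous functions differ by at most $\delta$, then each bar of length greater than $2\delta$ in the sublevel barcode of one is matched to its own bar of the other \cite{CEH}.
\end{enumerate}

The ECC can be localized as follows. Let $Q=(0,1]^d$. Its indicator is a signed sum of $2^d$ indicators of faces of $[0,1]^d$, so we may define $\xi(X,r)=\chi(\one_{X^r}\one_Q)$. If $N$ points of $X$ lie within distance $r$ of $Q$, then $\xi(X,r)$ depends on these points only, and
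\begin{equation}\label{eq:crude}
|\xi(X,r)|\le 2^d(2^N-1).
\end{equation}
Summing over a tiling by translates of $Q$ and averaging over the position of the tiling gives
\begin{equation}\label{eq:local}
\chi(X,r)=\int_{\R^d}\xi(X-z,r)\,dz .
\end{equation}
In the same way $\int\chi(\one_{A-z}\one_Q)\,dz=1$ for every nonempty compact convex set $A$.

\subsubsection*{Topology of Random Geometric Complexes}

As in \cite{DHST} we work in the thermodynamic regime, that is, with the rescaled sample
\[
\X_n=n^{1/d}\{X_1,\dots,X_n\}.
\]
Let $\omega_d=\vol B_1(0)$, $v_0=1$ and $v_k=\vol\{y\in(\R^d)^k:R(\{0,y_1,\dots,y_k\})\le1\}\le(2^d\omega_d)^k$. Put
\begin{equation}\label{eq:psi}
\psi(t)=\sum_{k\ge0}\frac{(-1)^kv_k\,t^k}{(k+1)!},\qquad
h_\varphi(r)=\int_{\R^d}\varphi(x)\,\psi\bigl(r^d\varphi(x)\bigr)\,dx
\end{equation}
for integrable $\varphi\ge0$. If $\Po_\lambda$ is the stationary Poisson process of intensity $\lambda$, then inclusion--exclusion and the Mecke formula give
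\begin{equation}\label{eq:poisson}
\E\,\xi(\Po_\lambda,r)=\lambda\,\psi(\lambda r^d).
\end{equation}
This is the specific Euler characteristic of a Boolean model of balls. The classical formula for it says that $\psi(t)$ is $e^{-\omega_dt}$ times a polynomial; see \cite{MW}, \cite[Chapter 9]{SW} or \cite[Section 2]{FH}.

\subsection{Previous Work}

For bounded densities, the limit of the mean ECC was found by Bobrowski and Mukherjee \cite{BM}, and functional central limit theorems were proved in \cite{TO,KRP}. Vishwanath et al.\ \cite{VFKS} showed that densities with the same excess mass have the same limiting topological summaries. Fleckenstein and Hellmer \cite{FH} proved the converse for bounded densities whose limiting ECCs agree at all radii. Their theorem identifies the alternatives that the limiting curve can detect, but gives no rate. To our knowledge it is the closest result on the power of the test after \cite{DHST}.

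Less is known about large deviations. Yogeshwaran, Subag and Adler \cite{YSA} proved a stretched exponential concentration inequality for Betti numbers in the thermodynamic regime, and Hirsch and Owada \cite{HO} proved large deviation principles in the sparse regime. The difficulty is that a few points can carry a great deal of topology. Edelsbrunner and Pach \cite{EP}, starting from Lenz's configuration of orthogonal circles, constructed sets of $N$ points with Betti numbers of order $N^{\lceil d/2\rceil}$. Their holes are short-lived, and Edelsbrunner, Kahle and Kanazawa \cite{EKK} showed that only $O(N)$ holes can survive a fixed interval of radii. For the test, what matters is the combined signed effect of all holes, including the short-lived ones.

\subsection{Our Contributions}

Suppose that $F$ and $G$ have densities $f$ and $g$ with different excess masses. We prove the following, without any Gaussian approximation.
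\begin{enumerate}
\item If $d\le4$ and $f$ is bounded, then $\beta_n\le e^{-cn}$ for large $n$. The supports are arbitrary and $g$ may be unbounded. For $d\ge5$ and bounded $f,g$ we obtain a stretched exponential bound with an explicit exponent (Theorem~\ref{thm:upper}).
\item If $d\ge9$, then $\beta_n\ge\exp(-n^{1-1/(200d)})$ for large $n$ and all mildly regular $f,g$ (Theorem~\ref{thm:lower}). Hence \cite[Theorem 2.4]{DHST} fails in these dimensions.
\item A trimmed version of the test has exponentially small errors of both types, for every $d$ and all $f,g$. This follows from a distribution-free inequality valid for every $n$ (Theorem~\ref{thm:trim}).
\end{enumerate}
The main new construction is a set of $O(N)$ points in $\R^9$ whose ECC is still of order $N^{25/24}$ after integration against a fixed smooth function (Lemma~\ref{lem:gadget}). We do not decide whether the untrimmed test has an exponential rate for $5\le d\le8$.

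\section{Method}\label{sec:method}

\subsection{One-sample test}

Fix $T>0$ and $\alpha\in(0,1)$. The TopoTest uses
\begin{equation}\label{eq:test}
\Delta_n=n^{-1/2}\sup_{r\in[0,T]}\bigl|\chi(\X_n,r)-\E_F\chi(\X_n,r)\bigr|,\qquad
t_\alpha=\inf\{t:\P_F(\Delta_n>t)\le\alpha\},
\end{equation}
and rejects $H_0\colon G=F$ if $\Delta_n>t_\alpha$. The threshold depends on $n$. The type II error is $\beta_n=\P_G(\Delta_n\le t_\alpha)$.

\begin{definition}
For a density $f$, let $\nu_f$ be the law of $f(X)$, where $X$ has density $f$. It is a probability measure on $(0,\infty)$. We say that $f$ and $g$ have \emph{different excess masses} if $\nu_f\ne\nu_g$, that is, if $\int_{f\ge t}f\ne\int_{g\ge t}g$ for some $t>0$.
\end{definition}

The property of the alternative used in the argument of \cite{DHST} is that the limiting mean curves $h_f$ and $h_g$ differ on $[0,T]$. Lemma~\ref{lem:inj} below shows that this is the same as $\nu_f\ne\nu_g$.

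Throughout, $c$ and $C$ denote positive constants that may change from line to line. They do not depend on $n$, nor on the size parameters $N$ and $h$ used below.

\subsection{Power of the one-sample test}

\subsubsection*{Overview}

If the test accepts, the ECC is close to the null curve at all radii at once. It is therefore enough to control one integral of the ECC. We first locate the threshold. We then bound how much a cluster of $N$ points can contribute to such an integral, and find that the contribution is $O(N)$ for $d\le4$.

\subsubsection*{Case $H_0$ true}

The first lemma is stated in the generality needed in Section~\ref{sec:high}.

\begin{lemma}\label{lem:bulk}
Let $n'\in[n/2,n]$ be an integer and let $\varphi\colon\R^d\to[0,M]$ have integral $n'/n$. Let $\X$ consist of $n'$ independent points with density proportional to $\varphi$, multiplied by $n^{1/d}$, and put $m(r)=\E\chi(\X,r)$. The following hold on $[0,T]$, with constants depending only on $d,M,T$.
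\begin{enumerate}
\item[(a)] With probability $1-O(n^{-1/4})$ we have $\chi(\X,\cdot)=m+\ell+O(n^{1/4})$ uniformly, for a function $\ell$ with $\ell(0)=0$ and $\Lip\ell=O(n^{9/10})$.
\item[(b)] If $\|\varphi(\cdot+z)-\varphi\|_1\le M|z|$ for all $z$, then $m-nh_\varphi$ vanishes at $0$ and has Lipschitz constant $O(n^{1-1/d})$.
\item[(c)] If $n'=n$ and $\varphi$ does not depend on $n$, then $m/n\to h_\varphi$ uniformly.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $I=(r,r']\subseteq(0,T]$ and $k\ge1$. The expected number of $k$-simplices with radius in $I$ is
\begin{equation}\label{eq:count}
\frac{n\,\theta_k}{(k+1)!}\int_{R(\{0,y_1,\dots,y_k\})\in I}J_k(y)\,dy,\qquad
J_k(y)=\int\varphi(x)\prod_{i=1}^k\varphi(x+n^{-1/d}y_i)\,dx,
\end{equation}
where $\theta_k=\prod_{j\le k}(1-j/n')_+\in[1-k^2/n',1]$. For the rescaled Poisson process of intensity $n\varphi$ the same formula holds with $\theta_k=1$. The domain of integration has volume $v_k(r'^{dk}-r^{dk})\le C^k|I|$. On it we have $|y_i|\le2T$, $J_k\le M^k$ and
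\[
\Bigl|J_k(y)-\int\varphi^{k+1}\Bigr|\le M^k\sum_{i=1}^k\|\varphi(\cdot+n^{-1/d}y_i)-\varphi\|_1 .
\]
Taking the alternating sum over $k$ and comparing with \eqref{eq:psi} proves (b) and (c).

For (a), let $S$ be either the number or the signed number of simplices with radius in $I$. By \eqref{eq:count} its mean is $O(n|I|)$, and the means in the binomial and Poisson models differ by $O(1)$. Consider the Poisson model. Write $S=\sum_{z\in\Z^d}S_z$, assigning each simplex to the cube $z+Q$ that contains its lexicographically first vertex. Let $N_z$ be the number of points within distance $2T$ of this cube. Then $|S_z|^{60}$ is at most $2^{60N_z}$ times the number of simplices counted in $S_z$. The variables $N_z$ are Poisson with bounded means, so the Mecke formula and \eqref{eq:count} give
\[
\sum_z\E S_z^2\le\sum_z\E|S_z|^{60}\le C\sum_{k\ge1}2^{60(k+1)}\frac{nC^k|I|}{(k+1)!}\le Cn|I| .
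\]
The $S_z$ split into a bounded number of families of independent variables. Rosenthal's inequality thus gives $\E|S-\E S|^{60}\le C(1+n|I|)^{30}$.

Cut $(0,T]$ into $\lceil n^{3/4}\rceil$ equal intervals. By Markov's inequality, the probability that $|S-\E S|>n^{3/20}$ for one of them is $O(n^{3/4+15/2-9})=O(n^{-3/4})$. The binomial model is the Poisson model conditioned on an event of probability at least $cn^{-1/2}$, so there the probability is $O(n^{-1/4})$. Outside this event let $\ell$ interpolate $\chi(\X,\cdot)-m$ linearly between the endpoints of the intervals. Its slopes are $O(n^{3/20+3/4})$, and within each interval both $\chi(\X,\cdot)$ and $m$ vary by $O(n^{1/4})$.
\end{proof}

The following crude bounds on the threshold are all that we need.

\begin{lemma}\label{lem:threshold}
If $f$ is bounded, then $n^{0.28}\le\sqrt n\,t_\alpha\le Cn^{9/10}$ for large $n$.
\end{lemma}

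\begin{proof}
The upper bound follows from Lemma~\ref{lem:bulk}(a). For the lower bound take $r^d=n^{-2/5}$. By \eqref{eq:count}, the number $S$ of edges at scale $r$ has mean $\lambda\asymp nr^d=n^{3/5}$, and the expected number of higher simplices is $O(n^{1/5})$. Hence $\chi(\X_n,r)=n-S+O_{\P}(n^{1/5})$.

The Chen--Stein bound \cite[Theorem 1]{AGG} says that the total variation distance between the law of $S$ and the Poisson law with mean $\lambda$ is $O((b_1+b_2)/\lambda)$. Here $b_1$ sums the products of the probabilities of two edges with a common vertex, and $b_2$ sums the joint probabilities of two distinct such edges. Both are $O(nr^{2d})$, so the distance tends to $0$. The Poisson law has atoms of size $O(\lambda^{-1/2})=O(n^{-0.3})$. Therefore the probability that $\chi(\X_n,r)$ lies within $n^{0.28}$ of its mean tends to $0$, and $\P_F(\sqrt n\Delta_n>n^{0.28})\to1>\alpha$.
\end{proof}

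\subsubsection*{Case $H_0$ false}

We begin with bounded local functionals. The convergence of the mean in the next lemma is the local Poisson approximation of Penrose and Yukich \cite{PY}.

\begin{lemma}\label{lem:lln}
Let $B$ be a ball and let $\zeta(X)$ be a bounded measurable function of $X\cap B$ with $\zeta(\emptyset)=0$. Put $Z_n=\int\zeta(\X_n-z)\,dz$. For every density $g$,
\[
\frac{\E_GZ_n}{n}\to\int\E\,\zeta(\Po_{g(x)})\,dx,\qquad
\P_G(|Z_n-\E_GZ_n|\ge\eps n)\le2e^{-c\eps^2n}\quad(\eps>0),
\]
where $c$ depends only on $\vol B$ and $\sup|\zeta|$.
\end{lemma}

\begin{proof}
We have $\E_GZ_n/n=\int\E\zeta(\X_n-n^{1/d}x)\,dx$. The process $\X_n-n^{1/d}x$ has intensity $g(x+n^{-1/d}y)$. At a Lebesgue point $x$ of $g$ this converges to $g(x)$ in $L^1(B)$, so the restriction of the process to $B$ converges in total variation to that of $\Po_{g(x)}$. The integrand is dominated by $\sup|\zeta|\int_Bg(x+n^{-1/d}y)\,dy$, which converges in $L^1(dx)$. The generalized dominated convergence theorem gives the first claim. Moving one point changes $Z_n$ by at most $4\vol(B)\sup|\zeta|$, so the second claim is McDiarmid's inequality \cite{McD}.
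\end{proof}

For $\phi=\psi$ the next lemma extends the theorem of \cite{FH} to unbounded densities and to any interval of radii. Other kernels $\phi$ are needed in Section~\ref{sec:trim}.

\begin{lemma}\label{lem:inj}
Let $\phi$ be entire with $\phi(0)=1$, and suppose that $|\phi(t)|\le Ce^{-c|t|}$ on a sector $|\arg t|<\theta$, $\theta>0$. If two densities satisfy $\int f\phi(r^df)=\int g\phi(r^dg)$ for all $r$ in a nonempty open subinterval of $(0,\infty)$, then $\nu_f=\nu_g$.
\end{lemma}

\begin{proof}
The function $H(t)=\int\phi(ty)\,(\nu_f-\nu_g)(dy)$ is holomorphic on the sector and vanishes on an interval, hence for all $t>0$. Let $\mu$ be the image of $\nu_f-\nu_g$ under $y\mapsto-\log y$, and put $k(s)=\phi(e^s)-\phi(2e^s)$. Then $(k*\mu)(s)=H(e^s)-H(2e^s)=0$. The function $k$ decays exponentially at both ends. It is not identically zero, because $\phi(0)=1$ and $\phi(+\infty)=0$. So its Fourier transform is real analytic with isolated zeros. The continuous function $\hat\mu$ then vanishes on a dense set, and $\mu=0$.
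\end{proof}

We now bound the contribution of a cluster. Put
\[
\kappa=\kappa_d=\max\bigl\{1,\ \lceil d/2\rceil(1-2/d)\bigr\}.
\]
Thus $\kappa=1$ exactly when $d\le4$. Counting long bars through a simpler approximating function is an idea from \cite{CEHM}, and the use of semiconcavity to control the critical values of distance functions goes back to Fu \cite{Fu}. Here the approximating function is random.

\begin{lemma}\label{lem:cluster}
Let $X\subset B_\rho(0)$ consist of $N$ points in general position, and let $A\subseteq B_\rho(0)$ be nonempty, compact and convex. Then
\[
\int_0^\rho|\chi(X^r\cap A)|\,r\,dr\le C(d,\rho)\,N^\kappa .
\]
\end{lemma}

\begin{proof}
Let $N\ge1$ and consider the barcode of $X^r\cap A$ in the variable $s=r^2$. It has one infinite bar, and the other bars lie in $[0,4\rho^2]$. Let $b(\eps)$ be the number of finite bars longer than $\eps$. The set $X^r\cap A$ is the union of the convex sets $B_r(p)\cap A\cap V_p$, where $V_p$ is the Voronoi cell of $p\in X$. Their nerve is a subcomplex of the Delaunay triangulation, so $b(\eps)\le CN^{\lceil d/2\rceil}$ by (T1) and (T3). We shall show that
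\begin{equation}\label{eq:bars}
b(\eps)\le C\eps^{-d/2},\qquad 0<\eps\le4\rho^2 .
\end{equation}
This suffices. Indeed, $|\chi|$ is at most the number of bars containing $s$, and the total length of the finite bars is
\[
\int_0^{4\rho^2}b(\eps)\,d\eps\le C\int_0^{4\rho^2}\min\{N^{\lceil d/2\rceil},\eps^{-d/2}\}\,d\eps\le CN^\kappa .
\]

Define
\[
u(x)=\dist(x,X)^2+4\rho\dist(x,A)=|x|^2+u_1(x)-u_2(x),
\]
where $u_1=4\rho\dist(\cdot,A)$ and $u_2(x)=\max_{p\in X}(2x\cdot p-|p|^2)$. The functions $u_1,u_2$ are convex, with Lipschitz constants $4\rho$ and $2\rho$. Along an outer normal ray of $A$, each function $|x-p|^2$ has derivative at least $-4\rho$, so $u$ is nondecreasing. Hence moving each point straight to its nearest point in $A$ is a deformation retraction of $\{u\le r^2\}$ onto $X^r\cap A$. Our barcode is therefore that of $u$ on $\R^d$.

Let $0<h\le1$. By mollification choose smooth convex functions $\tilde u_1,\tilde u_2$ within $h^2/2$ of $u_1,u_2$, with the same Lipschitz bounds. Let $(a_i,b_i)$, $i\le d$, be independent uniform points of the unit disc, and put
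\[
v=|x|^2+\tilde u_1-\tilde u_2+w,\qquad w(x)=h^2\sum_{i=1}^d\bigl(a_i\cos(x_i/h)+b_i\sin(x_i/h)\bigr).
\]
Then $|v-u|\le(d+1)h^2$, the function $v$ is proper and bounded below, and its critical points lie in the interior of $B'=B_{3\rho+d}(0)$. For each $x$ the linear map $(a,b)\mapsto\nabla w(x)$ is onto, so $v$ is almost surely a Morse function by parametric transversality. The coordinates of $\nabla w(x)$ are independent with densities at most $2/(\pi h)$, so $\nabla v(x)$ has a density bounded by $h^{-d}$.

Let $\Phi=\frac32|x|^2+\tilde u_1+\tilde u_2$. Since $-I\preceq D^2w\preceq I$, we have $-D^2\Phi\preceq D^2v\preceq D^2\Phi$, and so $|\det D^2v|\le\det D^2\Phi$. The number of critical points of the Morse function $v$ is
\[
\lim_{\delta\to0}\frac1{\omega_d\delta^d}\int_{B'}\one\{|\nabla v|\le\delta\}\,|\det D^2v|\,dx .
\]
By Fatou's lemma its expectation is at most
\[
h^{-d}\int_{B'}\det D^2\Phi=h^{-d}\vol\nabla\Phi(B')\le Ch^{-d},
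\]
because $\nabla\Phi$ is injective and bounded on $B'$ in terms of $d$ and $\rho$. Thus some realization of $v$ has at most $Ch^{-d}$ bars. By (T4), $b(2(d+1)h^2)\le Ch^{-d}$, which gives \eqref{eq:bars}.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $f$ be a bounded density, let $g$ be a density with $\nu_g\ne\nu_f$, and fix $T>0$ and $\alpha\in(0,1)$.
\begin{enumerate}
\item[(a)] If $d\le4$, there is $c>0$ such that $\beta_n\le e^{-cn}$ for large $n$.
\item[(b)] If $d\ge5$ and $g$ is bounded, there is $c>0$ such that $\beta_n\le\exp(-cn^{1/\kappa_d})$ for large $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $w(r)=r\,\mathrm{sign}(h_f(r)-h_g(r))$. By Lemma~\ref{lem:inj}, $D=\int_0^T(h_f-h_g)w\,dr>0$. Put $\lambda=\int_0^Th_gw\,dr$ and $\Lambda_n=\int_0^T\chi(\X_n,r)w(r)\,dr$. By Lemmas~\ref{lem:bulk}(c) and~\ref{lem:threshold}, for large $n$,
\begin{equation}\label{eq:accept}
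\beta_n\le\P_G(\Lambda_n/n>\lambda+3D/4).
\end{equation}

Let $B=B_{T+\sqrt d}(0)$, $N(X)=\#(X\cap B)$ and $\zeta(X)=\int_0^T\xi(X,r)w(r)\,dr$. By \eqref{eq:crude}, \eqref{eq:local} and \eqref{eq:poisson},
\[
\Lambda_n=\int\zeta(\X_n-z)\,dz,\qquad\lambda=\int\E\,\zeta(\Po_{g(x)})\,dx .
\]
Lemma~\ref{lem:cluster}, applied to the faces of the cube, gives $|\zeta|\le C_0N^\kappa$ almost surely. For $K\ge1$ put
\[
e_K=\int\E\bigl[(N^\kappa\one\{N>K\})(\Po_{g(x)})\bigr]dx,\qquad
Y_{n,K}=\int(N^\kappa\one\{N>K\})(\X_n-z)\,dz .
\]
In both cases of the theorem the first integrand is at most $Cg(x)$, so $e_K\to0$ as $K\to\infty$. Take $K$ so large that $C_0e_K<D/8$. The function $\zeta\one\{N\le K\}$ is bounded by \eqref{eq:crude}. Applying Lemma~\ref{lem:lln} to it, we obtain from \eqref{eq:accept} that
\begin{equation}\label{eq:split}
\beta_n\le2e^{-cn}+\P_G(C_0Y_{n,K}>nD/2)
\end{equation}
for large $n$.

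(a) Here $\kappa=1$. Since $\int N(\X_n-z)\,dz=n\vol B$, we have
\[
Y_{n,K}=n\vol B-\int(N\one\{N\le K\})(\X_n-z)\,dz .
\]
By Lemma~\ref{lem:lln}, $\E_GY_{n,K}/n\to e_K$ and the last term of \eqref{eq:split} is exponentially small.

(b) Let $N_z=\#(\X_n\cap(z+Q))$ for $z\in\Z^d$. A translate of $B$ meets at most $J=J(d,T)$ of these cubes. Considering the fullest one, we get $Y_{n,K}\le C\sum_zN_z^\kappa\one\{N_z>K/J\}$, with $C$ independent of $K$. At the cost of a factor $O(\sqrt n)$ in probability we may take the $N_z$ to be independent Poisson variables, whose means satisfy $\lambda_z\le\|g\|_\infty$ and $\sum_z\lambda_z=n$.

Put $b=n^{1/\kappa}$, $\theta=b/n$ and $W_z=N_z^\kappa\one\{K/J<N_z\le b\}$. Then
\[
\P(\max_zN_z>b)\le e^{-b}\sum_z\E N_ze^{N_z}\le Cne^{-b}.
\]
Since $\theta W_z\le N_z$,
\[
\E e^{\theta W_z}\le1+\theta\,\E\bigl[N_z^\kappa e^{N_z}\one\{N_z>K/J\}\bigr]\le1+\theta\lambda_z\delta_K,
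\]
where $\delta_K\to0$ does not depend on $z$ or $n$. Hence $\P(\sum_zW_z>\eps n)\le e^{-b(\eps-\delta_K)}$ for every $\eps>0$. For $K$ large enough, the last term of \eqref{eq:split} is therefore at most $e^{-cb}$ for large $n$.
\end{proof}

\section{Power in dimension nine and higher}\label{sec:high}

\subsection{Overview}

Forcing $n_0$ sample points into prescribed positions, with polynomial precision, has probability $e^{-O(n_0\log n)}$. We show that for $d\ge9$ and some $\delta>0$, a suitable choice of $n^{1-\delta}$ points turns the ECC of a sample from $G$ into the null curve, up to a uniform error $O(n^{1/4})$. We work under the following condition.

\begin{assumption}\label{ass}
For some $M$, each of the densities $\varphi=f,g$ satisfies $\varphi\le M$ and $\|\varphi(\cdot+z)-\varphi\|_1\le M|z|$ for all $z$. Moreover, $g$ is bounded away from zero on some ball.
\end{assumption}

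Uniform distributions on convex bodies satisfy it, as do normal and Student distributions.

\subsection{A configuration with a superlinear smoothed ECC}

Like the configurations of Lenz and of \cite{EP}, ours consists of two spheres in complementary subspaces. They span about $N^2$ simplices, whose signed contributions nearly cancel. We give the points on each sphere a preferred direction and tilt the two subspaces slightly, so that a superlinear part remains.

We shall use a standard property of a triangulation $\K$ of the boundary of a convex polytope.
\begin{itemize}
\item[(H)] If a half-space contains some but not all vertices, then the subcomplex induced on these vertices has Euler characteristic $1$.
\end{itemize}
Indeed, we may assume that no vertex lies on the bounding hyperplane. The subcomplex is then a deformation retract of the part of the boundary inside the half-space, which is a disc.

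For a finite set $\sigma$ of unit vectors with $0\notin\conv\sigma$, let $u_\sigma$ be the point of least norm in
\[
C_\sigma=\{u:u\cdot p\ge1\text{ for all }p\in\sigma\}.
\]
If $x$ is the point of $\conv\sigma$ nearest to $0$, then $u_\sigma=x/|x|^2$. From $R(\sigma)^2=\min_c(1+|c|^2-2\min_{p\in\sigma}p\cdot c)$ we get
\begin{equation}\label{eq:radius}
R(\sigma)^2=1-|u_\sigma|^{-2}.
\end{equation}

\begin{lemma}\label{lem:dipole}
Let $k\in\{3,4\}$ and let $h>0$ be small. There is a polytope in $\R^{k+1}$ with $0$ in its interior and with $ch$-separated vertices on the unit sphere $S^k$, and a triangulation $\K$ of its boundary on these vertices, with the following properties. Here $a_\sigma\in[-2,2]$ is the first coordinate of $u_\sigma$.
\begin{enumerate}
\item[(i)] $\K$ has $O(h^{-k})$ simplices, and $|u_\sigma|^2=1+O(h^2)$ for each of them.
\item[(ii)] $\bigl|\sum_{\sigma\in\K}(-1)^{\dim\sigma}\phi(a_\sigma)\bigr|\le Ch^{1-k}(\sup|\phi|+\Lip\phi)$ for every Lipschitz function $\phi$ on $[-2,2]$.
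\item[(iii)] $\sum_{\sigma\in\K}(-1)^{\dim\sigma}a_\sigma\ge ch^{1-k}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Construction.} Let $Z\subset S^k$ be a maximal set with pairwise angular distances at least $h$, so that $\#Z\asymp h^{-k}$. Put $\vartheta=h/100$ and $\gamma=1/40$. For $z\in Z$ choose unit vectors $e_0,\dots,e_k\perp z$ with $e_i\cdot e_j=-1/k$ for $i\ne j$, and a unit vector $w_z\perp z$. Define
\[
q_i=z\cos\vartheta+e_i\sin\vartheta,\qquad Q_z=\{q_0,\dots,q_k\},\qquad
m_z^\pm=z\cos\gamma\vartheta\pm w_z\sin\gamma\vartheta .
\]
We take $w_z$ with the largest possible first coordinate, which is $(1-z_1^2)^{1/2}$. Then $|\sum_zw_z|\ge ch^{-k}$. Let $P_0=\conv\bigcup_zQ_z$, and let $P^\pm$ be the convex hull of $P_0$ and all the points $m_z^\pm$. Each $Q_z$ spans a facet of $P_0$.

Let $m=m_z^\pm$. We claim that a closed cap which contains $m$, and has no point of $Q_z$ in its interior, lies within angle $7\vartheta$ of $z$. Write its centre as $x=z\cos\beta+e\sin\beta$, with $\beta\in[0,\pi]$ and a unit vector $e\perp z$. Some $i$ has $e\cdot e_i\ge1/k$, and $x\cdot m\ge x\cdot q_i$ gives
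\[
(\cos\gamma\vartheta-\cos\vartheta)\cos\beta\ge(k^{-1}\sin\vartheta-\sin\gamma\vartheta)\sin\beta\ge\tfrac15\vartheta\sin\beta .
\]
Since $0<\cos\gamma\vartheta-\cos\vartheta\le\vartheta^2/2$, we get $\beta\le3\vartheta$. The angular radius of the cap is then at most $4\vartheta$, and the claim follows.

Apply the claim to the caps cut off by facets. It shows that the facets of $P_0$ other than the $Q_z$ are facets of $P^\pm$, and that a facet of $P^\pm$ through $m_z^\pm$ has its other vertices in $Q_z$. So $\partial P^\pm$ arises from $\partial P_0$ by replacing each facet $Q_z$ with the cone from $m_z^\pm$ over its boundary. Fix a triangulation of $\partial P_0$ without new vertices, and let $\K^\pm$ be the resulting triangulations of $\partial P^\pm$.

\emph{Properties (i) and (ii).} These hold for both triangulations, after any rotation. Every open cap of radius $3h$ contains a vertex. Hence $0$ is an interior point and all simplices have diameter $O(h)$. The vertices are $ch$-separated, so there are $O(h^{-k})$ simplices. If $p\in\sigma$, then $(1+Ch^2)p\in C_\sigma$. Thus $|u_\sigma|^2=1+O(h^2)$ and $|u_\sigma-p|^2\le|u_\sigma|^2-1=O(h^2)$.

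Following Banchoff \cite{Ban}, order the vertices by a generic linear function and group the simplices by their last vertex. By (H) the signed number of simplices in a group is $0$, except for the first and the last group, where it is $\pm1$. Replacing $a_\sigma$ by the first coordinate of the last vertex of $\sigma$ changes each term in (ii) by $O(h\Lip\phi)$. This proves (ii).

\emph{Property (iii).} We compare the vectors $D^\pm=\sum_{\sigma\in\K^\pm}(-1)^{\dim\sigma}u_\sigma$. Only the simplices $\sigma\cup\{m\}$ with $m=m_z^\pm$ and $\sigma\subsetneq Q_z$ can contribute to the difference. Suppose that $\#\sigma=j\ge2$. The point of $\conv\sigma$ nearest to $0$ is its barycentre $x=z\cos\vartheta+\bar e\sin\vartheta$, where $|\bar e|^2=(k+1-j)/(kj)\le3/8$. Therefore
\[
x\cdot m-|x|^2\ge\vartheta^2\Bigl(\frac12-|\bar e|^2-\frac{\gamma^2}2-\gamma\Bigr)-O(\vartheta^4)>0 .
\]
This means that $u_\sigma\cdot m\ge1$, so $u_{\sigma\cup\{m\}}=u_\sigma$ does not depend on the sign.

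There remain the vertex $m$, with $u_{\{m\}}=m$, and the $k+1$ edges, with $u_{\{q_i,m\}}=(q_i+m)/2+O(h^2)$. Consequently
\[
D^+-D^-=\Bigl(1-\frac{k+1}2\Bigr)\,2\sin(\gamma\vartheta)\sum_{z\in Z}w_z+O(h^{2-k}),
\]
and this vector has norm at least $ch^{1-k}$. One of $D^\pm$ has at least half that norm. We take the corresponding polytope and rotate it so that this vector points along the first axis.
\end{proof}

For a finite set $Y$, let $\mu_Y$ be the signed measure of the jumps of its ECC on the logarithmic scale:
\[
\chi(Y,e^s)=\#Y+\mu_Y((-\infty,s]).
\]
Put $s_0=-\frac12\log2$.

\begin{lemma}\label{lem:gadget}
For every large $N$ there are a number $A\ge cN^{25/24}$ and sets $Y^+,Y^-\subset S^8\subset\R^9$ of $O(N)$ points, with pairwise distances at least $2/N$, with the following property. The measures $\mu^\pm=\mu_{Y^\pm}$ are supported in $[-\log N,0]$, have total variation $O(N^2)$, and satisfy
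\begin{equation}\label{eq:gadget}
\int W\,d\mu^\pm=\mp A\,W'(s_0)+O\bigl(N\,\|W\|_{C^3[-\log N,0]}\bigr)
\end{equation}
for all $C^3$ functions $W$.
\end{lemma}

\begin{proof}
Take $\K_1$ from Lemma~\ref{lem:dipole} with $k=4$ and $h=N^{-1/4}$, and $\K_2$ with $k=3$ and $h=N^{-1/3}$. Each has $O(N)$ simplices. Let $D_1\ge cN^{3/4}$ and $D_2\ge cN^{2/3}$ be the sums in (iii). For $\eta=\mp N^{-3/8}$ choose linear isometries $J_1\colon\R^5\to\R^9$ and $J_2\colon\R^4\to\R^9$ with
\[
J_1x\cdot J_2y=\eta\,x_1y_1 .
\]
Let $Y=Y^\pm$ be the union of the images of the two vertex sets. Its points are $cN^{-1/3}$-separated. The polytope $\conv Y$ is a linear image of the free sum of the two polytopes, so its boundary is triangulated by the join $\K=\K_1*\K_2$.

\emph{Step 1: reduction to $\K$.} This is an inclusion--exclusion argument in the style of Naiman and Wynn \cite{NW}. Let $r<1$ and $x\in\R^9$. The set $Y\cap B_r(x)$ is cut out of $Y$ by the inequality $2p\cdot x\ge1+|x|^2-r^2$. It is not all of $Y$, because $0\in\conv Y$. By (H),
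\[
\one_{Y^r}(x)=\sum_{\pi\in\K}(-1)^{\dim\pi}\prod_{p\in\pi}\one_{B_r(p)}(x).
\]
By (T2), $\chi(Y,r)=\sum_{\pi\in\K}(-1)^{\dim\pi}\one\{R(\pi)\le r\}$ for $r<1$. For $r\ge1$ we have $\chi(Y,r)=1$. This proves the claims on the support and the total variation.

The jump at $r=1$ equals $-1$. Together with the simplices of $\K_1$ and $\K_2$ it contributes $O(N\sup|W|)$ to \eqref{eq:gadget}. For $\sigma\in\K_1$ and $\tau\in\K_2$ let $t_{\sigma\tau}=|u_{J_1\sigma\cup J_2\tau}|^2$, and write $\sum'$ for the sum over all such pairs with the signs $(-1)^{\dim\sigma+\dim\tau}$. By \eqref{eq:radius} the remaining simplices contribute
\begin{equation}\label{eq:mixed}
-{\sum}'\,V(t_{\sigma\tau}),\qquad V(t)=W\bigl(\tfrac12\log(1-1/t)\bigr),\qquad V'(2)=\tfrac14W'(s_0).
\end{equation}

\emph{Step 2: expansion of $t_{\sigma\tau}$.} In the coordinates $(u,v)=(J_1^{\mathsf T}y,J_2^{\mathsf T}y)$ on $\R^9$, the squared norm $|y|^2$ becomes
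\[
q(u,v)=|u|^2+|v|^2+\frac{\eta^2(u_1^2+v_1^2)-2\eta u_1v_1}{1-\eta^2}.
\]
So $t_{\sigma\tau}$ is the minimum of $q$ over $C_\sigma\times C_\tau$. Write $a=a_\sigma$, $b=a_\tau$ and
\[
\tilde q(u,v)=|u|^2+|v|^2-2\eta(bu_1+av_1-ab)+\eta^2(a^2+b^2).
\]
Both $q$ and $\tilde q$ have Hessian at least $I$. At $(u_\sigma,u_\tau)$, which minimizes $|u|^2+|v|^2$ on the convex set $C_\sigma\times C_\tau$, their gradients differ from that of $|u|^2+|v|^2$ by $O(|\eta|)$. Hence both minimizers lie within $O(|\eta|)$ of this point. In that neighbourhood
\[
q-\tilde q=-2\eta(u_1-a)(v_1-b)+\eta^2(u_1^2-a^2+v_1^2-b^2)+O(|\eta|^3)=O(|\eta|^3).
\]
Thus $t_{\sigma\tau}=\min\tilde q+O(|\eta|^3)$, and the minimization of $\tilde q$ separates. Define $E_\sigma$ by
\[
\min_{u\in C_\sigma}(|u|^2-2xu_1)=|u_\sigma|^2-2xa+E_\sigma(x),
\]
and $E_\tau$ likewise. The minimizer is the projection of $(x,0,\dots,0)$ onto $C_\sigma$, which is $1$-Lipschitz in $x$. The derivative of the minimum is $-2$ times the first coordinate of this projection. So $E_\sigma(0)=0$ and $|E_\sigma'(x)|\le2|x|$.

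Put $\eps_\sigma=|u_\sigma|^2-1=O(N^{-1/2})$ and $\eps_\tau=|u_\tau|^2-1=O(N^{-2/3})$. We have shown that $\delta=t_{\sigma\tau}-2$ satisfies
\begin{equation}\label{eq:delta}
\delta=\eps_\sigma+\eps_\tau-2\eta ab+\bigl[E_\sigma(\eta b)+\eta^2b^2\bigr]+\bigl[E_\tau(\eta a)+\eta^2a^2\bigr]+O(N^{-9/8}).
\end{equation}

\emph{Step 3: summation.} Terms of the following three kinds contribute $O(N)$ to $\sum'$.
\begin{enumerate}
\item Terms of size $O(1/N)$, because there are $O(N^2)$ pairs.
\item Bounded terms that depend on only one of $\sigma,\tau$, because the signed sum over the other is the Euler characteristic of a sphere.
\item Terms that, for each fixed $\sigma$, are a function of $b\in[-2,2]$ with supremum and Lipschitz constant $O(N^{-3/4})$, and terms with the same property when $\sigma$ and $\tau$ are exchanged. By Lemma~\ref{lem:dipole}(ii) each inner sum is then $O(1)$.
\end{enumerate}
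Since $\eta^2=N^{-3/4}$, both brackets in \eqref{eq:delta} are of the third kind. Hence $\sum'\delta=-2\eta D_1D_2+O(N)$. Next, $\delta=\eps_\sigma-2\eta ab+O(N^{-2/3})$ and $\delta=O(N^{-3/8})$, so
\[
\delta^2=(\eps_\sigma-2\eta ab)^2+O(N^{-25/24}).
\]
The square on the right is of the third kind, so $\sum'\delta^2=O(N)$. Finally $|\delta|^3=O(N^{-9/8})$ is of the first kind. By Taylor's formula at $t=2$, the sum \eqref{eq:mixed} equals $\frac12\eta D_1D_2W'(s_0)+O(N\|W\|_{C^3})$. This is \eqref{eq:gadget} with
\[
A=\tfrac12N^{-3/8}D_1D_2\ge cN^{3/4+2/3-3/8}=cN^{25/24}.\qedhere
\]
\end{proof}

\subsection{Imitating the null curve}

\begin{theorem}\label{thm:lower}
Let $d\ge9$, let $f,g$ satisfy Assumption~\ref{ass}, and fix $T>0$ and $\alpha\in(0,1)$. Then for large $n$,
\[
\beta_n\ge\exp\bigl(-n^{1-1/(200d)}\bigr).
\]
In particular $n^{-1}\log\beta_n\to0$.
\end{theorem}

\begin{proof}
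Put
\[
N=n^{1/(7d)},\qquad L=nN^{1/200-1/24}=n^{1-11/(2100d)},\qquad n_0=\lceil L\log^2n\rceil,\qquad n'=n-n_0 .
\]
We regard the sets $Y^\pm$ of Lemma~\ref{lem:gadget} as subsets of $\R^d$, which does not change their ECCs. We use the variable $s=\log r\le S=\log T$ and the weight $w(s)=e^{s/200}$.

\emph{Step 1: the bulk of the sample.} Let $H$ be a cube of volume $C_1n_0/n$ inside the ball on which $g\ge c$, where $C_1=C_1(d,T)$ is large. The points $X_1,\dots,X_{n'}$ all avoid $H$ with probability at least $e^{-Cn_0}$. Condition on this event. The set $\X'=n^{1/d}\{X_1,\dots,X_{n'}\}$ is then as in Lemma~\ref{lem:bulk}, with
\[
\varphi=\frac{n'}n\cdot\frac{g\,\one_{\R^d\setminus H}}{1-G(H)} .
\]
This function satisfies the hypotheses of parts (a) and (b) with a constant independent of $n$. Apply both parts to $\varphi$, and part (b) to $f$. With conditional probability at least $1/2$ we obtain, uniformly on $[0,T]$,
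\begin{equation}\label{eq:deficit}
\E_F\chi(\X_n,r)-\chi(\X',r)=n(h_f-h_\varphi)(r)+\ell(r)+O(n^{1/4}),
\end{equation}
where $\ell(0)=0$ and $\Lip\ell=O(n^{9/10}+n^{1-1/d})=O(L)$. Fix such an $\X'$. We shall construct $n_0$ points in $n^{1/d}H$ whose ECC is \eqref{eq:deficit} up to $O(n^{1/4})$.

\emph{Step 2: the smooth part.} Let
\[
U(s)=n(h_f-h_\varphi)(e^s)-n_0+L\log n\cdot w(s).
\]
The last term is a deliberate excess, which Step 3 removes. We have $n(h_f-h_\varphi)(0)=n_0$, and by \eqref{eq:psi} each derivative of $h_f$ and $h_\varphi$ is bounded on compact sets, uniformly in $n$. Hence $|U^{(j)}(s)|\le C_2nw(s)$ for $0\le j\le3$ and $s\le S+2$. Let $\theta\ge0$ be a fixed smooth function equal to $1$ on $(-\infty,S+1]$ and to $0$ on $[S+2,\infty)$. Define nonnegative functions $p^\pm$ by
\[
p^+(s-s_0)=\frac{\theta(s)\bigl(U(s)+C_2nw(s)\bigr)}A,\qquad p^-(s-s_0)=\frac{\theta(s)\,C_2nw(s)}A .
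\]
They and their first three derivatives are $O(nw/A)$. Put
\[
P^\pm(s)=\int_{-\infty}^sp^\pm,\qquad\Psi(s)=\sum_\pm\int P^\pm(s-x)\,\mu^\pm(dx).
\]
Apply \eqref{eq:gadget} to $W(x)=p^\pm(s-x)$, noting that $w(s-x)\le N^{1/200}w(s)$ for $x\ge-\log N$. For $s\le S$ this gives
\begin{equation}\label{eq:Psi}
\Psi'(s)=A\,(p^+-p^-)'(s-s_0)+O\bigl(N^{1+1/200}\,nw(s)/A\bigr)=U'(s)+O(Lw(s)).
\end{equation}

For each integer $j$ with $1\le j\le P^\pm(\infty)$, let $s_j^\pm$ be the least solution of $P^\pm(s)=j$, and take one copy of $Y^\pm$ dilated by $\exp(s_j^\pm)$. These copies contain $O(nN/A)=O(L)$ points. The sum of all jumps of their ECCs up to radius $e^s$ is
\begin{equation}\label{eq:copies}
\sum_\pm\sum_j\mu^\pm((-\infty,s-s_j^\pm])=\sum_\pm\int\lfloor P^\pm(s-x)\rfloor\,\mu^\pm(dx)=\Psi(s)+O(N^2).
\end{equation}

\emph{Step 3: the remainder.} Let
\[
V(s)=U(s)-\Psi(s)+\ell(e^s)-L\log n\cdot w(s),
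\]
so that \eqref{eq:deficit} equals $n_0+\Psi(s)+V(s)+O(n^{1/4})$. We have $V(-\infty)=0$. By \eqref{eq:Psi},
\[
V'(s)=-Lw(s)\bigl(\tfrac1{200}\log n+O(1)\bigr)\quad\text{for almost all }s\le S,
\]
so $V$ is strictly decreasing for large $n$. For each integer $1\le j\le-V(S)$, let $V(s_j)=-j$ and take a pair of points at distance $2e^{s_j}$. The jumps of these $O(L\log n)$ pairs up to radius $e^s$ sum to $-\lfloor-V(s)\rfloor=V(s)+O(1)$.

So far fewer than $n_0$ points have been used. Add single points until there are exactly $n_0$. Each piece, whether a copy, a pair or a single point, has diameter bounded in terms of $T$. If $C_1$ is large, we can translate the pieces into $n^{1/d}H$ so that they are more than $2T+2$ apart from each other and from the complement of this cube. Call their union $Y_*$. For $r\le T$ the ECCs of $\X'$ and of the pieces add up. By \eqref{eq:deficit} and \eqref{eq:copies},
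\begin{equation}\label{eq:match}
\sup_{r\in[0,T]}\bigl|\chi(\X'\cup Y_*,r)-\E_F\chi(\X_n,r)\bigr|=O(n^{1/4}).
\end{equation}

\emph{Step 4: perturbation.} For large $n$ the functions $p^\pm$ and $|V'|$ are at most $\min\{n,nw\}$. Hence in each of the sequences $(s_j^+)$, $(s_j^-)$, $(s_j)$, the terms are at least $1/n$ apart and at least $-C\log n$. Every positive radius $R(\sigma)$, $\sigma\subseteq Y^\pm$, is at least $1/N$. So there is $\eps_n=n^{-C}$ with the following property: for each such radius, the numbers $\exp(s_j^\pm)R(\sigma)$ are more than $2\eps_n$ apart as $j$ varies, and so are the numbers $e^{s_j}$.

Move each point of $Y_*$ by at most $\eps_n$, to a set in general position in $\R^d$. The radius of every subset changes by at most $\eps_n$. Fix $r\le T$. The Euler characteristic of a piece at scale $r$ can change only if one of its original positive radii lies within $\eps_n$ of $r$. A smallest enclosing ball in $\R^9$ is determined by at most ten points, so $R$ takes $O(N^{10})$ values on the subsets of $Y^\pm$. Therefore $O(N^{10})$ copies and at most one pair are affected. By (T3) the total change is
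\[
O\bigl(N^{10+\lceil d/2\rceil}\bigr)=O(n^{1/4}),
\]
because $10+\lceil d/2\rceil\le7d/4$ for $d\ge9$. Thus \eqref{eq:match} survives the perturbation, and the test accepts by Lemma~\ref{lem:threshold}.

\emph{Step 5: the probability.} Enumerate the points of $Y_*$. Given $\X'$, the probability that $n^{1/d}X_{n'+i}$ lies within $\eps_n$ of the $i$-th point for every $i\le n_0$ is at least $(c\,\eps_n^d/n)^{n_0}$. General position holds almost surely. Together with Step 1,
\[
\beta_n\ge\tfrac12e^{-Cn_0}(c\,\eps_n^d/n)^{n_0}\ge\exp(-CL\log^3n).
\]
Since $11/2100>1/200$, the theorem follows.
\end{proof}

\begin{example}
Let $F$ be uniform on $[0,1]^d$ and $G$ uniform on $[0,\frac12]^d$. Both satisfy the assumption of \cite{DHST}. Their limiting curves $\psi(r^d)$ and $\psi(2^dr^d)$ differ, so they are not Euler equivalent in the sense of that paper. The type II error is exponentially small for $d\le4$, and it is not for $d\ge9$.
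\end{example}

\section{A trimmed test for arbitrary dimensions}\label{sec:trim}

The failure in Section~\ref{sec:high} is caused by dense clusters. We now remove them before computing the Euler characteristic.

\begin{definition}
Fix an integer $K\ge1$. A point $x\in X$ is \emph{retained at scale $r$} if $\#(X\cap B_{2r}(x))\le K$. The \emph{trimmed ECC} $\chi^K(X,r)$ is the Euler characteristic of the \v{C}ech complex at scale $r$ of the retained points. The \emph{trimmed test} is \eqref{eq:test} with $\chi^K$ in place of $\chi$. We denote its type II error by $\beta_n^K$.
\end{definition}

The trimmed ECC is invariant under isometries. It equals the ECC at every scale at which all vertices have degree less than $K$. For $K=1$ it counts isolated points, so that the test is one based on nearest neighbour distances, as in \cite{BB}.

\begin{lemma}\label{lem:dkw}
There are $C,c>0$, depending only on $d$ and $K$, such that for every density $g$, every $n$ and every $\eps>0$,
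\[
\P_G\Bigl(\sup_{r\ge0}\bigl|\chi^K(\X_n,r)-\E_G\chi^K(\X_n,r)\bigr|>\eps n\Bigr)\le\pi_n(\eps):=\frac C\eps\,e^{-c\eps^2n}.
\]
\end{lemma}

\begin{proof}
Points are counted with multiplicity. Let $2\rho_x$ be the distance from $x$ to its $K$-th nearest other point, with $\rho_x=\infty$ if there is none. Then $x$ is retained exactly for $r<\rho_x$. A simplex $\sigma$ is present exactly for $R(\sigma)\le r<\rho(\sigma)=\min_{x\in\sigma}\rho_x$. Call it \emph{active} if this interval is nonempty. An active simplex through $x$ lies in the open ball of radius $2\rho_x$ about $x$, so $x$ belongs to at most $2^{K-1}$ active simplices.

Thus $\chi^K$ is a signed sum of four nondecreasing right-continuous functions of $r$ with values in $[0,2^Kn]$. They count the active simplices of even or of odd dimension that satisfy $R(\sigma)\le r$, or that satisfy $\rho(\sigma)\le r$. Let $S$ be one of them. Since $|\chi^K|\le2^Kn$, we may assume that $\eps\le2^{K+1}$.

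Insert a point $y$. This changes $\rho_x$ only if fewer than $K$ other old points lie within distance $|x-y|$ of $x$. We bound the number of such $x$ by Stone's argument \cite{Stone}. Cover $\R^d$ by $\gamma_d$ cones with apex $y$ and angular diameter at most $\pi/3$. If $x,x'$ lie in one cone and $|x'-y|\le|x-y|$, then $|x-x'|\le|x-y|$. Hence $\rho_x$ changes for at most $K$ points in each cone. Only simplices through $y$ or through one of these points are affected, so $S(r)$ changes by at most $2^K(\gamma_dK+1)$ for every $r$. By McDiarmid's inequality, each of $S(r)$ and $S(r-)$ deviates from its mean by more than $\eps n/8$ with probability at most $2e^{-c\eps^2n}$.

Choose $0=r_0<\dots<r_J=\infty$ with $J\le C/\eps$ and $\E S(r_{j+1}-)-\E S(r_j)\le\eps n/8$. If none of the variables $S(r_j)$ and $S(r_{j+1}-)$, $j<J$, deviates by more than $\eps n/8$, then monotonicity gives $\sup_r|S-\E S|\le\eps n/4$. A union bound finishes the proof.
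\end{proof}

\begin{theorem}\label{thm:trim}
Let $d\ge1$, $K\ge1$ and $T>0$, and let $f,g$ be arbitrary densities on $\R^d$. Put
\[
\delta_n=\frac1n\sup_{r\in[0,T]}\bigl|\E_F\chi^K(\X_n,r)-\E_G\chi^K(\X_n,r)\bigr| .
\]
\begin{enumerate}
\item[(a)] For every $n$ with $\delta_n>0$ and every level $\alpha\ge\pi_n(\delta_n/3)$, we have $\beta_n^K\le\pi_n(\delta_n/3)$.
\item[(b)] If $\nu_f\ne\nu_g$, then $\liminf\delta_n>0$. Consequently there is $c>0$ such that, for large $n$, $\beta_n^K\le e^{-cn}$ at every level $\alpha\ge e^{-cn}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Lemma~\ref{lem:dkw} for $f$ gives $\sqrt n\,t_\alpha\le n\delta_n/3$. If the test accepts, the trimmed ECC is therefore at distance at least $2n\delta_n/3$ from its mean under $G$. Now apply Lemma~\ref{lem:dkw} for $g$.

(b) Fix $r>0$. Give a retained point $x$ the score $\sum(-1)^{\dim\sigma}/\#\sigma$, where the sum runs over the simplices through $x$ that are present at scale $r$. Give the other points the score $0$. The scores add up to $\chi^K(X,r)$. The score of $x$ is at most $2^K$ in absolute value and depends only on $X\cap B_{4r}(x)$.

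Let $\zeta(X)$ be the sum of the scores in $Q$. It is bounded, because a set of diameter $2r$ contains at most $K$ retained points. Moreover $\chi^K(X,r)=\int\zeta(X-z)\,dz$. Lemma~\ref{lem:lln}, the Mecke formula and scaling give
\[
\frac1n\E_G\chi^K(\X_n,r)\to\int g\,\psi_K(r^dg),
\]
where $\psi_K(t)$ is the expected score of $0$ in $\Po_t\cup\{0\}$ at scale $1$. With $B=B_4(0)$, and with $\mathrm{sc}(y)$ the score of $0$ in $\{0,y_1,\dots,y_j\}$,
\[
\psi_K(t)=e^{-t\vol B}\sum_{j\ge0}\frac{t^j}{j!}\int_{B^j}\mathrm{sc}(y)\,dy .
\]
This function is entire and $\psi_K(0)=1$. The score vanishes unless $0$ is retained, so for complex $t$,
\[
|\psi_K(t)|\le2^Ke^{(|t|-\mathrm{Re}\,t)\vol B}\;\P\bigl(\#(\Po_{|t|}\cap B_2(0))<K\bigr).
\]
The right-hand side decays exponentially on a narrow sector about the positive axis. By Lemma~\ref{lem:inj}, the limits for $f$ and $g$ differ at some $r\in(0,T)$. Hence $\liminf\delta_n>0$, and the last claim follows from (a).
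\end{proof}

\begin{remark}
Lemma~\ref{lem:dkw} also gives a two-sample test for samples of equal size $n$ that needs no resampling. Choose $\eps_n$ with $2\pi_n(\eps_n)=\alpha$, and reject if the two trimmed ECCs differ by more than $2n\eps_n$ somewhere on $[0,T]$. If $F=G$, this has probability at most $\alpha$. For fixed $\alpha$ we have $\eps_n\to0$, so by Theorem~\ref{thm:trim}(b) and Lemma~\ref{lem:dkw} the type II error is exponentially small whenever $\nu_f\ne\nu_g$.
\end{remark}

\section{Discussion}\label{sec:discussion}

The exponential rate stated in \cite{DHST} is correct for $d\le4$, and there it needs neither compact support nor regularity of the densities. For $d\ge9$ it fails, although the test remains consistent. Under Assumption~\ref{ass} and $\nu_f\ne\nu_g$, Theorems~\ref{thm:upper} and~\ref{thm:lower} give
\[
cn^{1/\kappa_d}\le-\log\beta_n\le n^{1-1/(200d)}
\]
for large $n$. Trimming restores the exponential rate in all dimensions. It also removes the boundedness assumptions and allows exponentially small levels.

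Several questions remain open. For $5\le d\le8$ we have only the stretched exponential upper bound on $\beta_n$. The construction of Lemma~\ref{lem:gadget} with two copies of $S^3$ in $\R^8$ gives a main term only of order $N$, so it does not reach these dimensions. For $d\ge9$ we do not know the true order of $-\log\beta_n$. Finally, Theorem~\ref{thm:lower} is asymptotic and does not conflict with the simulations in \cite{DHST}. We have not studied numerically how $K$ should be chosen for moderate sample sizes.

\end{document}
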